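\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathbf e}
\newcommand{\tX}{\widetilde X}
\newcommand{\fa}{\mathrm f}
\newcommand{\sw}{\mathrm s}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf Drift Parameter Estimation for the Ergodic Double Heston Model without Feller Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
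Ben Alaya, Dahbi and Fathallah proved that the maximum likelihood estimator of the nine drift parameters of an ergodic double Heston model is strongly consistent and asymptotically normal when both variance factors satisfy the strict Feller condition. We remove this condition. For every subcritical parameter at which neither factor dies out, we prove strong consistency and determine the joint limit law and the optimal rate of each coordinate. Up to seven parameters are recovered without error in finite time. On the Feller boundary, the coupling of the factors produces the rates $\sqrt{T\log T}$ and $T^{1/(1+\nu_1)}$, where $\nu_1$ is the Feller ratio of the first factor. The corresponding limit laws are explicit.
\end{abstract}

\section{Introduction}

The object of this paper is the affine diffusion $(Y^{(1)},Y^{(2)},X)$ on $\R_+^2\times\R$ which solves
\begin{equation}\label{model}
\begin{cases}
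\dd Y^{(1)}_t=(a_1-b_{11}Y^{(1)}_t)\,\dd t+\sigma_{11}\sqrt{Y^{(1)}_t}\,\dd B^1_t,\\
\dd Y^{(2)}_t=(a_2-b_{21}Y^{(1)}_t-b_{22}Y^{(2)}_t)\,\dd t+\sigma_{12}\sqrt{Y^{(2)}_t}\,\dd B^2_t,\\
\dd X_t=(m-\kappa^\top Y_t-\theta X_t)\,\dd t+\sum_{j=1}^2\sigma_{2j}\sqrt{Y^{(j)}_t}\,(\rho_{jj}\,\dd B^j_t+\bar\rho_{jj}\,\dd W^j_t).
\end{cases}
\end{equation}
Here $a_1,a_2\ge0$, $b_{21}\le0$, $m\in\R$, $\kappa\in\R^2$, $\sigma_{ij}>0$, $|\rho_{jj}|<1$ and $\bar\rho_{jj}=(1-\rho_{jj}^2)^{1/2}$. The Brownian motions $B^1,B^2,W^1,W^2$ and the initial value are independent, and $Y_0\in(0,\infty)^2$ almost surely. The diffusion parameters are known, the path is observed on $[0,T]$, and the unknown is
\[
\tau=(a_1,b_{11},a_2,b_{21},b_{22},m,\kappa_1,\kappa_2,\theta)^\top .
\]
The \emph{Feller ratios} are $\nu_j=2a_j/\sigma_{1j}^2$, $j=1,2$. Our only assumption on $\tau$ is
\begin{equation}\label{H}
b_{11},\,b_{22},\,\theta>0,\qquad a_1>0,\qquad (a_2,b_{21})\ne(0,0).\tag{H}
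\end{equation}
The first part says that the model is subcritical. The rest says that neither factor dies out, which is necessary for consistent estimation (Remark~\ref{rem:necessary}).

The Heston model \cite{Heston} has one square-root variance factor, and Christoffersen, Heston and Jacobs \cite{CHJ} added a second. The version \eqref{model}, with coupled factors and mean reversion in $X$, is due to Ben Alaya, Dahbi and Fathallah \cite{BDF}. They proved that the maximum likelihood estimator (MLE) of $\tau$ is strongly consistent and asymptotically normal at rate $\sqrt T$ if $\nu_1>1$ and $\nu_2>1$ \cite[Theorems 6.2 and 6.3]{BDF}. They also studied a conditional least squares estimator, with rate $\sqrt T$, for $\nu_2>1$.

For a single Cox--Ingersoll--Ross (CIR) process, more is known. Overbeck \cite{Overbeck} modified the MLE to cover the part of the parameter space where the laws are singular. Ben Alaya and Kebaier \cite{BK1,BK2} obtained the rate $T$ and the limit law when the Feller ratio equals one. Our statements about the first equation of \eqref{model}, taken alone, essentially belong to these works. For the subcritical Heston model, Barczy and Pap \cite{BP} proved asymptotic normality under the strict Feller condition and weak consistency in the case of equality. Local asymptotics are studied under the strict condition in \cite{BenkePap,Ning}, and models with one variance factor and several real components in \cite{BDF1}. We know of no earlier limit theory for the MLE with interacting factors on or below the Feller boundary.

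This paper contains three main results. First, we extend the MLE to all parameters satisfying \eqref{H}, by one formula that requires no knowledge of the regime. This estimator is strongly consistent from every initial law (Theorems~\ref{thm:mle} and~\ref{thm:cons}).

Second, we find its joint limit law in every regime (Theorem~\ref{thm:main}). The rates are listed below. The word ``exact'' means that the estimator equals the true value after an almost surely finite time. All other coordinates have rate $\sqrt T$ and a Gaussian limit.
\begin{center}
\begin{tabular}{lll}
Regime & Parameters & Rate\\ \hline
$\nu_1=1$ & $a_1$ & $T$\\
$\nu_1<1$ & $a_1$ & exact\\ \hline
$\nu_2=1$, $b_{21}<0$, $\nu_1>1$ & $a_2$ & $\sqrt T$\\
$\nu_2=1$, $b_{21}<0$, $\nu_1=1$ & $a_2$ & $\sqrt{T\log T}$\\
$\nu_2=1$, $b_{21}<0$, $\nu_1<1$ & $a_2$ & $T^{1/(1+\nu_1)}$\\
$\nu_2=1$, $b_{21}=0$ & $a_2,\ b_{21}$ & $T$\\
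$\nu_2<1$ & $a_2,\ b_{21}$ & exact\\ \hline
$\nu_1+\nu_2=1$ & $m,\ \theta$ & $T$\\
$\nu_1+\nu_2<1$ & $m,\ \theta$ & exact
\end{tabular}
\end{center}
In particular, $\sqrt T(\hat\tau_T-\tau)$ has a non-degenerate Gaussian limit if and only if
\[
\nu_1>1\quad\text{and}\quad\bigl(\nu_2>1,\ \text{ or }\ \nu_2=1\text{ and }b_{21}<0\bigr).
\]
The intermediate rates come from the coupling. For instance, if $\nu_1=\nu_2=1$ and $b_{21}<0$, then
\[
\sqrt{T\log T}\,(\hat a_{2,T}-a_2)\xrightarrow{\mathcal D}
\mathcal N\Bigl(0,\ \frac{\sigma_{11}^2\sigma_{12}^2|b_{21}|}{b_{11}b_{22}}
\prod_{n\ge1}\Bigl(1+\frac{|b_{21}|\sigma_{11}^2}{\sigma_{12}^2\,n(b_{11}+nb_{22})}\Bigr)\Bigr).
\]
If instead $\nu_1<1$, the observed information has a stable limit of index $(1+\nu_1)/2$.

Third, we show that no estimator has a better rate in any coordinate (Proposition~\ref{prop:opt}).

The main difficulty is that, on the Feller boundary, the observed information is an additive functional with infinite mean. Stable limits of such functionals are known for one-dimensional diffusions \cite{Bethencourt} and for classes of Markov chains \cite{JKO}. In the coupled case the information accumulates near the corner $Y^{(1)}=Y^{(2)}=0$, on a scale that depends on $T$, and we use a direct argument. We construct an exponential martingale whose exponent is, up to a small error, a constant plus the functional under study. This is a form of the perturbed test function method \cite{PSV}. The constant is computed from the conditional law of $Y^{(2)}$ given $Y^{(1)}$.

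Section 2 splits the model into three regressions. Section 3 treats the stationary law, and Section 4 classifies the behavior at the boundary. Section 5 contains the results on the MLE, and Section 6 concludes. Standard tools are stated in the appendix.

\section{Preliminaries}

The letter $C$ denotes a finite positive constant that may change from line to line. We write $\lambda_{\min}$ for the smallest eigenvalue and $\e(x)=(1,x)^\top$. The notation $\mathrm{CIR}(\nu,g)$ refers to a solution of $\dd Q=(\nu-gQ)\,\dd t+\sqrt{2Q}\,\dd\beta$. The facts we use about it are collected in Theorem~\ref{thm:cir}.

Put $\varrho_j=\rho_{jj}\sigma_{2j}/\sigma_{1j}$, $s_j=(\sigma_{1j}\sigma_{2j}\bar\rho_{jj})^2/4$, and
\[
U=\frac{2Y^{(1)}}{\sigma_{11}^2},\quad V=\frac{2Y^{(2)}}{\sigma_{12}^2},\quad \tX=X-\varrho^\top Y,\quad Z=(U,V,\tX),\quad \xi=s_1U+s_2V,\quad S=U+V.
\]
Let $a=(a_1,a_2)^\top$, let $b$ be the lower triangular matrix $(b_{ij})$, and set
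\[
c=-b_{21}\sigma_{11}^2/\sigma_{12}^2\ge0,\qquad \tilde m=m-\varrho^\top a,\qquad \tilde\kappa_j=\tfrac12\sigma_{1j}^2(\kappa-b^\top\varrho+\theta\varrho)_j .
\]
Then \eqref{model} becomes
\begin{equation}\label{reduced}
\begin{cases}
\dd U=(\nu_1-b_{11}U)\,\dd t+\sqrt{2U}\,\dd B^1,\\
\dd V=(\nu_2+cU-b_{22}V)\,\dd t+\sqrt{2V}\,\dd B^2,\\
\dd\tX=(\tilde m-\theta\tX-\tilde\kappa_1U-\tilde\kappa_2V)\,\dd t+\sqrt{2\xi}\,\dd B^3.
\end{cases}
\end{equation}
Since $U_t>0$ for almost every $t$, L\'evy's theorem shows that $(B^1,B^2,B^3)$ is a standard Brownian motion.

We call the $k$th equation \emph{block} $k$ and write it as
\[
\dd Z^k=(\phi^{(k)})^\top\eta^{(k)}\,\dd t+\sqrt{2\zeta^{(k)}}\,\dd B^k,\qquad \phi^{(k)}=(\phi_\partial,\phi_\circ),\quad \eta^{(k)}=(\eta_\partial,\eta_\circ).
\]
The entries, and two auxiliary processes $Q^{(k)}$ and $A^{(k)}$, are as follows.
\begin{center}
\begin{tabular}{c|ccccc|cc}
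$k$&$\zeta^{(k)}$&$\phi_\partial$&$\eta_\partial$&$\phi_\circ$&$\eta_\circ$&$Q^{(k)}$&$A^{(k)}$\\ \hline
1&$U$&$1$&$\nu_1$&$-U$&$b_{11}$&$U$&$0$\\
2&$V$&$\e(U)$&$(\nu_2,c)$&$-V$&$b_{22}$&$V$&$U$\\
3&$\xi$&$\e(\tX)$&$(\tilde m,-\theta)$&$(-U,-V)$&$(\tilde\kappa_1,\tilde\kappa_2)$&$S$&$\tX$
\end{tabular}
\end{center}
The map $\tau\mapsto\eta=(\eta^{(1)},\eta^{(2)},\eta^{(3)})$ is linear, invertible and known. We omit the index $k$ when one block is under discussion. In each block,
\[
C^{-1}Q\le\zeta\le CQ,\qquad \|\phi_\circ\|\le C\zeta,\qquad \langle A,Q\rangle=0 .
\]
Ratios $\phi_\circ/\zeta$ and $\phi_\circ/\sqrt\zeta$ are set to $0$ where $\zeta=0$. With $\nu_3=\nu_1+\nu_2$, we have
\begin{equation}\label{Q}
\dd Q^{(k)}=(\nu_k+D^{(k)})\,\dd t+\sqrt{2Q^{(k)}}\,\dd\beta^k ,
\end{equation}
where $D^{(1)}=-b_{11}U$, $D^{(2)}=cU-b_{22}V$ and $D^{(3)}=D^{(1)}+D^{(2)}$. The Brownian motions are $\beta^1=B^1$, $\beta^2=B^2$ and $\dd\beta^3=(\sqrt U\,\dd B^1+\sqrt V\,\dd B^2)/\sqrt S$. Let $\gamma=b_{11}+b_{22}+c$. Then $D\ge-\gamma Q$ always, and $|D|\le\gamma Q$ unless $k=2$ and $c>0$.

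\section{Stationarity and ergodicity}

By \cite[Proposition 4.1]{BDF}, a special case of \cite{JKR}, the process started at $0$ converges in law to a random vector $Z_\infty$ whose law $P_\infty$ is invariant. The ergodic theorem of \cite{BDF} assumes $\nu_2>1$, so we prove the version that we need. The proof uses the branching property, as in \cite{LiMa}.

\begin{proposition}\label{prop:erg}
The law $P_\infty$ has moments of all orders. For every initial law:
\begin{enumerate}
\item[(i)] the law of $Z_t$ converges to $P_\infty$ in total variation;
\item[(ii)] $T^{-1}\int_0^Tf(Z_t)\,\dd t\to\E f(Z_\infty)$ a.s., if $f\in L^1(P_\infty)$ and $t\mapsto f(Z_t)$ is a.s.\ locally integrable;
\item[(iii)] $\sup_{t\le T}\|Z_t\|^n=o(T)$ a.s., for every $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $Z^0$ start at $0$. Apply It\^o's formula and Young's inequality successively to $U^{2n}$, $V^{2n}$ and $\tX^{2n}$. Each expectation $x(t)$ satisfies $x'\le C-x/C$, and so is bounded. Fatou's lemma gives the moments of $P_\infty$.

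Let $Z'$ be an independent solution of \eqref{reduced} with $\nu_1=\nu_2=\tilde m=0$, started at $z$. By the affine transform formula \cite{FM}, $Z^0_t+Z'_t$ has the law $P_t(z,\cdot)$ of $Z_t$ started at $z$. The process $U'$ is absorbed at $0$ in finite time. After that $V'$ is absorbed, and after that $\tX'$ decays exponentially.

Given $(U^0,V^0)$, the variable $\tX^0_t$ is Gaussian, with variance at least $2s_1e^{-2\theta}\int_{t-1}^tU^0_s\,\dd s$ for $t\ge1$. By comparison, this integral is stochastically larger than $\Sigma=\int_0^1U^0_s\,\dd s>0$. Hence
\[
\|P_t(z,\cdot)-P_t(0,\cdot)\|_{\rm TV}\le\PP(S'_t>0)+\E\bigl(1\wedge C|\tX'_t|\Sigma^{-1/2}\bigr)\longrightarrow0 .
\]
Integrating in $z$ against $P_\infty$ and against the initial law proves (i).

The invariant law is therefore unique, and the stationary process is ergodic. For that process, (ii) is Birkhoff's theorem. Assertion (iii) follows from the Borel--Cantelli lemma, since $\sup_{t\le1}\|Z_t\|$ has all moments by the Burkholder--Davis--Gundy inequality. Both conclusions are unaffected by discarding an initial time interval, so (i) extends them to every initial law.
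\end{proof}

A non-zero affine function of $Z$ cannot vanish on an initial time interval, nor $P_\infty$-almost surely. Otherwise its quadratic variation would vanish, whereas $\zeta^{(k)}_0>0$ and $\E\zeta^{(k)}_\infty>0$ for all $k$. Hence all the Gram matrices of regressors that occur below are positive definite.

We next compute the conditional law of $V$. Define
\begin{equation}\label{Pi}
\Pi_n=\prod_{j=1}^n\Bigl(1+\frac{c}{j(b_{11}+jb_{22})}\Bigr),\qquad \Pi=\lim_n\Pi_n,\qquad F(y)=1+\sum_{n\ge1}(\Pi_n-\Pi_{n-1})y^n,
\end{equation}
with $\Pi_0=1$. The function $F$ increases from $1$ to $\Pi$ on $[0,1]$. It is hypergeometric, and similar reductions of Riccati equations occur for two-type branching processes \cite{AK}. For $q>0$ put
\[
y=\frac q{q+b_{22}},\qquad \psi_s=\frac{b_{22}\,ye^{-b_{22}s}}{1-ye^{-b_{22}s}},\qquad \chi(q)=\frac{b_{22}\,yF'(y)}{F(y)} .
\]
Then $\psi_0=q$, $\psi'=-b_{22}\psi-\psi^2$ and $\int_0^\infty\psi_s\,\dd s=\log(1+q/b_{22})$.

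\begin{proposition}\label{prop:laplace}
Let $(Z_t)_{t\in\R}$ be stationary, with filtration $(\mathcal F_t)$. Put $\mathcal U=\sigma(U_t,\,t\in\R)$ and $H_t=\exp(-c\int_0^\infty\psi_rU_{t-r}\,\dd r)$. For $s<t$,
\begin{align}
\E(e^{-qV_t}\mid\mathcal F_s\vee\mathcal U)&=\exp\Bigl(-\psi_{t-s}V_s-\int_0^{t-s}(\nu_2+cU_{t-r})\psi_r\,\dd r\Bigr),\label{L1}\\
\E(e^{-qV_t}\mid\mathcal U)&=(1+q/b_{22})^{-\nu_2}H_t,\label{L2}\\
\E(H_t\mid U_t)&=F(y)^{-\nu_1}e^{-\chi(q)U_t}.\label{L3}
\end{align}
Moreover,
\begin{equation}\label{chi}
\frac{c\,b_{22}}{(b_{11}+b_{22})\Pi}\log\Bigl(1+\frac q{b_{22}}\Bigr)\le\chi(q)\le c\,\Pi\log\Bigl(1+\frac q{b_{22}}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
The process $U$ is autonomous and driven by $B^1$, so $B^2$ remains a Brownian motion in the filtration $(\mathcal F_s\vee\mathcal U)$. By It\^o's formula and the equation for $\psi$, the right side of \eqref{L1} is a bounded martingale in $s\le t$. This proves \eqref{L1}, and letting $s\to-\infty$ gives \eqref{L2}.

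Let $w(s)=F(ye^{-b_{22}s})$. We have $n(b_{11}+nb_{22})(\Pi_n-\Pi_{n-1})=c\,\Pi_{n-1}$, so comparing power series gives $w''-b_{11}w'=c\psi w$. By It\^o's formula,
\[
w(s)^{-\nu_1}\exp\Bigl(\frac{w'(s)}{w(s)}U_s-c\int_0^s\psi_rU_r\,\dd r\Bigr),\qquad s\ge0,
\]
is a martingale bounded by $1$. Letting $s\to\infty$ and using the reversibility of $U$ gives \eqref{L3}. Finally,
\[
\chi(q)=\frac{c\,b_{22}}{F(y)}\sum_{n\ge1}\frac{\Pi_{n-1}\,y^n}{b_{11}+nb_{22}}\qquad\text{and}\qquad\sum_{n\ge1}\frac{y^n}n=\log\Bigl(1+\frac q{b_{22}}\Bigr),
\]
which imply \eqref{chi}.
\end{proof}

\section{Classification result}

The behavior of block $k$ depends on how $Q^{(k)}$ approaches zero. Let $T_k=\inf\{t\ge0:Q^{(k)}_t=0\}$.

\begin{proposition}\label{prop:hit}
If $\nu_k\ge1$, then $T_k=\infty$ a.s. If $\nu_k<1$, then $T_k<\infty$ a.s., and there is a.s.\ a random $\alpha>0$ such that, for every $T>T_k$,
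\begin{equation}\label{blowup}
\liminf_{\delta\downarrow0}\ \delta^\alpha\,\lambda_{\min}\Bigl(\int_0^T\frac{\phi_\partial\phi_\partial^\top}{\zeta+\delta}\,\dd t\Bigr)>0 .
\end{equation}
\end{proposition}

\begin{proof}
If $\nu_k\ge1$, then $Q$ dominates a $\mathrm{CIR}(1,\gamma)$ process, which never vanishes. From now on let $\nu_k<1$.

\textbf{Step 1: $T_k$ is finite.}
For $k\in\{1,3\}$, $Q$ is dominated by a $\mathrm{CIR}(\nu_k,-\gamma)$ process. So the probability of reaching zero within one time unit is bounded below on $\{S\le n\}$.

For $k=2$, choose $u_0>0$ with $\nu_2+2cu_0<1$. Choose $t_1>0$ such that $U$, started below $u_0$, stays below $2u_0$ on $[0,t_1]$ with probability at least $1/2$. On this event, $V$ is dominated by a $\mathrm{CIR}(\nu_2+2cu_0,0)$ process driven by $B^2$, which is independent of $U$. So the probability of reaching zero by time $t_1$ is bounded below on $\{U\le u_0,V\le n\}$.

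For large $n$ these sets have positive $P_\infty$-measure, and they are visited at arbitrarily large times. The strong Markov property gives $T_k<\infty$.

\textbf{Step 2: the drift of $Q$ at time $T_k$ is less than $1$.}
Only the case $k=2$, $c>0$ needs proof. We must show that $U_{T_2}<u_*:=(1-\nu_2)/c$.

Suppose that a non-negative process $R$ satisfies $\dd R=d_t\,\dd t+\sqrt{2R}\,\dd\beta$ with $d_t\ge1$ while $(U,V)$ lies in an open set $O$. Then $R$ cannot pass from positive values to $0$ while $(U,V)\in O$. This follows by comparison with $\mathrm{CIR}(1,0)$, from each rational time until the next exit from $O$.

Taking $R=V$ and $O=\{\nu_2+cu-b_{22}v>1\}$ excludes $U_{T_2}>u_*$. Next take $R=V+(\sqrt U-\sqrt{u_*})^2$. Near $(u_*,0)$ its bracket is $2R\,\dd t$, and its drift tends to $3/2$ at that point. This excludes $U_{T_2}=u_*$.

\textbf{Step 3: proof of \eqref{blowup}.}
Fix a rational $\nu'\in(0,1)$ and work on the event that the drift at $T_k$ is less than $\nu'$. Let $Q'$ be the $\mathrm{CIR}(\nu',0)$ process started at $0$ and driven by $\beta^k_{T_k+\cdot}-\beta^k_{T_k}$. Then $Q_{T_k+t}\le Q'_t$ on an initial interval of positive length. If $I$ is a neighborhood of a zero of $Q'$ within that interval, Theorem~\ref{thm:cir}(d) gives
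\begin{equation}\label{loc}
\liminf_{\delta\downarrow0}\delta^{1-\nu'}\int_{T_k+I}\frac{\dd t}{\zeta_t+\delta}>0 .
\end{equation}
This settles the case $k=1$.

For $k=2,3$ and rational $r>0$, let $z_r$ be the first zero of $Q'$ after $r$. Then $z_r\to0$ as $r\to0$. We claim that $A_{T_k+z_r}\ne A_{T_k}$ a.s. For $k=2$, the time $z_r$ is independent of $U_{T_2+\cdot}$, and the transition laws of $U$ have densities. For $k=3$, condition on $Z_0$, $B^1$, $B^2$ and $\tX_{T_3}$. This fixes $T_3$ and $z_r$, and leaves $\tX_{T_3+z_r}$ Gaussian with positive variance.

Thus, for any $T>T_k$, there are two intervals $T_k+I_1$ and $T_k+I_2$ in $[0,T]$ which satisfy \eqref{loc} and on which $A$ takes values in disjoint compact intervals $K_1$ and $K_2$. By compactness,
\[
\inf_{\|h\|=1}\ \max_{j=1,2}\ \min_{x\in K_j}|h^\top\e(x)|>0 .
\]
Hence \eqref{blowup} holds with $\alpha=1-\nu'$.
\end{proof}

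\begin{definition}\label{def:class}
Block $k$ is \emph{singular} if $\nu_k<1$. It is \emph{regular} if $\nu_k>1$, or if $k=2$, $\nu_2=1$, $c>0$ and $\nu_1>1$. Otherwise it is \emph{borderline}, and it falls into one of five cases.
\begin{center}
\begin{tabular}{lllll}
Case&Block&Condition&Fast coordinates&Rate $r_T$\\ \hline
(B1)&1&$\nu_1=1$&$\nu_1$&$T$\\
(B2)&2&$\nu_2=1$, $c=0$&$(\nu_2,c)$&$T$\\
(B3)&3&$\nu_1+\nu_2=1$&$(\tilde m,-\theta)$&$T$\\
(B4)&2&$\nu_2=1$, $c>0$, $\nu_1=1$&$\nu_2$&$\sqrt{T\log T}$\\
(B5)&2&$\nu_2=1$, $c>0$, $\nu_1<1$&$\nu_2$&$T^{1/(1+\nu_1)}$
\end{tabular}
\end{center}
In a singular block, the coordinates of $\eta_\partial$ are called \emph{exact}. Coordinates that are neither exact nor fast are called \emph{slow}. The subscripts $\fa$ and $\sw$ select the fast and the slow coordinates.
\end{definition}

If $k\ne2$ or $c=0$, then $Q$ lies between a $\mathrm{CIR}(\nu_k,\gamma)$ and a $\mathrm{CIR}(\nu_k,-\gamma)$ process. Theorem~\ref{thm:cir}(b) then gives, for all $q\ge0$,
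\begin{equation}\label{small}
\E(e^{-qQ_{t+1}}\mid\mathcal F_t)\le C(1+q)^{-\nu_k},\qquad \E e^{-qQ_\infty}\ge C^{-1}(1+q)^{-\nu_k}.
\end{equation}

\begin{proposition}\label{prop:info}
In each block, $\|\phi_\sw\|\,\|\phi\|/\zeta$ is $P_\infty$-integrable. In particular,
\[
\mathcal I^{(k)}=\int\frac{\phi_\sw\phi_\sw^\top}{2\zeta}\,\dd P_\infty
\]
is finite and positive definite. If $\nu_2\ge1$ and $c>0$, then $\E(U_\infty/V_\infty)<\infty$.
\end{proposition}

\begin{proof}
The coordinates of $\phi_\circ$ cause no difficulty, since $\phi_\circ/\zeta$ is bounded. This covers the singular blocks and (B1)--(B3).

If $k\in\{1,3\}$ and $\nu_k>1$, then \eqref{small} gives $\E Q_\infty^{-\alpha}<\infty$ for $1<\alpha<\nu_k$. H\"older's inequality then proves the claim.

For $k=2$ and $\nu_2\ge1$, integrate \eqref{L2} and \eqref{L3} in $q$ and use \eqref{chi}. This gives
\[
\E(1/V_\infty\mid U_\infty)\le\frac{C}{\nu_2-1+cU_\infty}.
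\]
All remaining cases follow, since $\E(1/U_\infty)<\infty$ when $\nu_1>1$.
\end{proof}

\section{Maximum likelihood estimation}

For a given block and $\delta\ge0$, let
\[
J^\delta_T=\int_0^T\frac{\phi\phi^\top}{2(\zeta+\delta)}\,\dd t,\qquad
M^\delta_T=\int_0^T\frac{\phi\sqrt{2\zeta}}{2(\zeta+\delta)}\,\dd B^k,\qquad J=J^0,\quad M=M^0 .
\]
For $\delta=0$ these are defined for $T<T_k$. The entries $M_\circ$, $J_{\circ\circ}$ and $J_{\partial\circ}$ are defined for all $T$.

The Girsanov likelihood factorizes over the blocks. When $\nu_1,\nu_2\ge1$, its maximizer is therefore
\[
J_T^{-1}\int_0^T\frac{\phi}{2\zeta}\,\dd Z^k
\]
in each block. This is the MLE of \cite[Theorem 6.1]{BDF}, written in the coordinates $\eta$. To cover all parameters, we define
\begin{equation}\label{est}
\hat\eta^{(k)}_T=\lim_{n\to\infty}\ (J^{\delta_n}_T)^{-1}\int_0^T\frac{\phi}{2(\zeta+\delta_n)}\,\dd Z^k,\qquad \delta_n=e^{-n},
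\end{equation}
with the value $0$ if the limit does not exist. Let $\hat\tau_T$ be the corresponding estimator of $\tau$.

\begin{theorem}\label{thm:mle}
Assume \eqref{H}. Almost surely, the following holds in each block for all $T>0$.
\begin{enumerate}
\item[(i)] If $T<T_k$, then $\hat\eta_T-\eta=J_T^{-1}M_T$.
\item[(ii)] If $T>T_k$, then $\hat\eta_{\partial,T}=\eta_\partial$ and $\hat\eta_{\circ,T}-\eta_\circ=J_{\circ\circ,T}^{-1}M_{\circ,T}$.
\end{enumerate}
\end{theorem}

Thus $\hat\tau_T$ is the usual MLE under the Feller conditions. After time $T_k$, it recovers $\eta_\partial$ and maximizes the likelihood of the block in the remaining coordinates.

\begin{proof}
For $\delta=\delta_n$, the error $x$ of the $n$th term of \eqref{est} solves $J^\delta_Tx=M^\delta_T$.

Up to the exit time of $Z$ from a compact subset of $\{\zeta>0\}$, the bracket of $M^\delta-M$ has density at most $C\delta^2$. Without any localization, the bracket of $M^\delta_\circ-M_\circ$ has density at most $C\zeta\delta^2/(\zeta+\delta)^2\le C\delta$. By Doob's inequality and the Borel--Cantelli lemma, $M^{\delta_n}\to M$ locally uniformly on $[0,T_k)$ and $M_\circ^{\delta_n}\to M_\circ$ locally uniformly on $\R_+$, almost surely. By dominated convergence, $J^\delta\to J$ on $[0,T_k)$, while $J^\delta_{\circ\circ}$ and $J^\delta_{\partial\circ}$ converge on $\R_+$. This proves (i).

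Since $J^\delta\ge\langle M^\delta\rangle$, Theorem~\ref{thm:self} and the Borel--Cantelli lemma apply. Almost surely, for all large $n$ and all $T$,
\[
(M^{\delta_n}_{\partial})^\top(I+J^{\delta_n}_{\partial\partial})^{-1}M^{\delta_n}_{\partial}\le2n+\log\det(I+J^{\delta_n}_{\partial\partial}).
\]
For fixed $T$ the right side is $O(n)$. For $T>T_k$, the smallest eigenvalue of $J^{\delta_n}_{\partial\partial}$ grows exponentially in $n$ by \eqref{blowup}. Hence $(J^{\delta_n}_{\partial\partial})^{-1}\to0$ and $(J^{\delta_n}_{\partial\partial})^{-1}M^{\delta_n}_\partial\to0$. Omitting the superscript $\delta_n$, the linear system reads
\[
(J_{\circ\circ}-J_{\circ\partial}J_{\partial\partial}^{-1}J_{\partial\circ})\,x_\circ=M_\circ-J_{\circ\partial}J_{\partial\partial}^{-1}M_\partial,\qquad
x_\partial=J_{\partial\partial}^{-1}(M_\partial-J_{\partial\circ}x_\circ).
\]
Letting $n\to\infty$ proves (ii).
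\end{proof}

When $\nu_k\ge1$, we use the local martingale $N=N^{(k)}=\int_0^\cdot(2Q)^{-1/2}\,\dd\beta^k$. It satisfies
\begin{equation}\label{log}
\dd\langle N\rangle=\frac{\dd t}{2Q},\qquad \dd\log Q=\frac{\nu_k-1+D}{Q}\,\dd t+2\,\dd N .
\end{equation}

\subsection{Consistency of the MLE}

The proof compares the extreme eigenvalues of $J_T$, following Lai and Wei \cite{LaiWei}. It does not require finite Fisher information.

\begin{theorem}\label{thm:cons}
Under \eqref{H}, for every initial law, $\|\hat\tau_T-\tau\|=O(\sqrt{\log T/T})$ almost surely.
\end{theorem}

\begin{proof}
Suppose that $\nu_k\ge1$. Since $J_T\ge J^1_T$, Proposition~\ref{prop:erg} gives $\liminf\lambda_{\min}(J_T)/T>0$.

By \eqref{log}, $2N_t\le\log(Q_t/Q_0)+\gamma t$, so $\sup_{t\le T}N_t=O(T)$ a.s. The process $N$ is a Brownian motion run with the clock $\langle N\rangle$. The maximum of a Brownian motion on $[0,x]$ exceeds $x^{1/3}$ for all large $x$, by the Borel--Cantelli lemma along $x=2^n$. Therefore $\langle N\rangle_T=O(T^3)$, and Proposition~\ref{prop:erg}(iii) gives $\tr J_T=O(T^4)$. Theorem~\ref{thm:self} now yields $M_T^\top(I+J_T)^{-1}M_T=O(\log T)$ a.s. For large $T$,
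\[
\|J_T^{-1}M_T\|^2\le\frac{2M_T^\top(I+J_T)^{-1}M_T}{\lambda_{\min}(J_T)}=O\Bigl(\frac{\log T}T\Bigr).
\]
If $\nu_k<1$, then $T_k<\infty$ and Theorem~\ref{thm:mle}(ii) applies. The same estimate holds for $J_{\circ\circ}^{-1}M_\circ$, because $J_{\circ\circ,T}/T\to\mathcal I^{(k)}$.
\end{proof}

\begin{remark}\label{rem:necessary}
If $a_1=0$, then $U$ is absorbed at $0$, so $\int_0^\infty U_t\,\dd t<\infty$. Two values of $\eta$ that differ only in $b_{11}>0$ then give equivalent laws on the whole half-line, and no estimator of $b_{11}$ is consistent. The same holds for $b_{22}$ if $a_2=b_{21}=0$.
\end{remark}

\subsection{Asymptotic behavior of the MLE}

We first describe the limit laws. Let $\varpi$ be a non-zero finite measure on $\R$, without atoms and with a first moment. Let $(t_i,x_i)$ be a Poisson point process on $(0,\infty)\times\R$ with intensity $(8\pi)^{-1/2}t^{-3/2}\,\dd t\,\varpi(\dd x)$, and put $\mathcal J(\varpi)=\sum_it_i\,\e(x_i)\e(x_i)^\top$. This matrix is almost surely positive definite, since there are infinitely many distinct $x_i$. For positive definite $\Lambda$,
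\begin{equation}\label{Jvarpi}
\E\exp\bigl(-\tfrac12\tr\Lambda\mathcal J(\varpi)\bigr)=\exp\Bigl(-\frac12\int\sqrt{\e(x)^\top\Lambda\e(x)}\,\varpi(\dd x)\Bigr).
\end{equation}
In case (B$k$) with $k\le3$, Lemma~\ref{lem:T} below shows that the weak limit
\begin{equation}\label{varpi}
\varpi_k(\dd x)=\lim_{q\to\infty}\E\bigl(qe^{-qQ^{(k)}_\infty};\,A^{(k)}_\infty\in\dd x\bigr)
\end{equation}
exists. It also shows that $\varpi_2=b_{22}\,\mathrm{Law}(U_\infty)$, a multiple of a gamma law, and that $\varpi_3$ is non-zero and has no atoms. Finally, with $\Pi$ as in \eqref{Pi}, $\lambda>0$ and $\mu\in\R$, set
\begin{equation}\label{K}
\bar s=s_1^{\nu_1}s_2^{\nu_2},\qquad K=\frac{b_{22}}{2\Gamma(\nu_1)}\Bigl(\frac{b_{11}}{c\,\Pi}\Bigr)^{\nu_1},\qquad p_{\lambda,\mu}(x)=\sqrt{x^2+2i\mu x+\lambda}-x-i\mu .
\end{equation}
The constant $K$ is used only when $c>0$, and the square root is the principal one.

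\begin{theorem}\label{thm:main}
Assume \eqref{H}, and let the initial law be arbitrary. The exact coordinates of $\hat\eta^{(k)}_T$ equal their true values for all $T>T_k$. The following convergences in distribution hold jointly as $T\to\infty$. In every block,
\[
\sqrt T\,(\hat\eta_{\sw,T}-\eta_\sw)\longrightarrow\mathcal N\bigl(0,(\mathcal I^{(k)})^{-1}\bigr).
\]
In a borderline block, $r_T(\hat\eta_{\fa,T}-\eta_\fa)$ converges to:
\begin{enumerate}
\item[\rm(B1)] $2G^2/b_{11}$, where $G$ is standard normal;
\item[\rm(B2)] $\frac12b_{22}\,\mathcal J(\varpi_2)^{-1}\e(\nu_1/b_{11})$;
\item[\rm(B3)] $\bar s^{1/2}\mathcal J(\varpi_3)^{-1/2}\mathbf G$, where $\mathbf G$ is standard normal in $\R^2$ and independent of $\mathcal J(\varpi_3)$;
\item[\rm(B4)] $\mathcal N(0,2/K)$;
\item[\rm(B5)] $\mathcal M/\mathcal J$, where $\mathcal J$ is positive stable of index $(1+\nu_1)/2$ and
\begin{equation}\label{B5}
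\E\,e^{i\mu\mathcal M-\lambda\mathcal J/2}=\exp\Bigl(-K\int_0^\infty p_{\lambda,\mu}(x)\,x^{\nu_1-1}\,\dd x\Bigr).
\end{equation}
\end{enumerate}
All these limits are independent, with one exception. If $(\nu_1,\nu_2)=(1,0)$, the fast limits in {\rm(B1)} and {\rm(B3)} are dependent, and their joint law is determined by \eqref{corner}.
\end{theorem}

The table in the introduction follows by the linear change of coordinates. Only $m=\tilde m+\varrho^\top a$ and $\kappa$ involve several coordinates of $\eta$. The parameter $\tilde\kappa$ is always slow, and $a$ is estimated at least as fast as $\tilde m$. So $m$ and $\kappa$ have the rates of $\tilde m$ and $\tilde\kappa$.

The proof uses three lemmas, in which $Z$ is stationary. For $q>0$, let
\[
\ell_q(v)=\int_q^\infty e^{-rv}\,\frac{\dd r}r\ge0 .
\]
Then $v\ell_q'(v)=-e^{-qv}$. When $\nu_k=1$, It\^o's formula gives
\begin{equation}\label{ell}
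\dd\ell_q(Q)=e^{-qQ}\bigl((q-D/Q)\,\dd t-2\,\dd N\bigr).
\end{equation}
Let $\mathcal P$ be the class of real $C^2$ functions $p$ such that $p$, $p'$ and $p''$ have polynomial growth.

\begin{lemma}\label{lem:T}
In case {\rm(B$k$)} with $k\le3$, the limit \eqref{varpi} exists and has moments of all orders. For $p\in\mathcal P$,
\begin{equation}\label{flux}
\frac1T\int_0^Tp(A)\,\dd N\xrightarrow{\PP}\frac12\int p\,\dd\varpi_k .
\end{equation}
If $p\ge0$, then also $\sup_{t\le T}T^{-1}\int_0^tp(A)\,\dd N\le\frac12\int p\,\dd\varpi_k+o_\PP(1)$. Moreover, $\varpi_1$ is the mass $b_{11}$ at $0$, $\varpi_2=b_{22}\,\mathrm{Law}(U_\infty)$, and $\varpi_3$ is non-zero and has no atoms.
\end{lemma}

\begin{proof}
Here $|D/Q|\le\gamma$. By \eqref{small}, $\E Q^{-1/2}<\infty$, so $\log Q$ has all moments. Let $\mathcal Lp$ be the drift of $p(A)$. This drift and the density of the bracket of $p(A)$ have polynomial growth in $Z$. Put
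\[
\varpi(p)=-\E\bigl(p(A)D/Q+\log Q\cdot\mathcal Lp\bigr).
\]
Integrate $p(A)\log Q$ by parts, using \eqref{log} and $\langle A,Q\rangle=0$. The ergodic theorem and Doob's inequality give, uniformly in $t\le T$,
\begin{equation}\label{ibp}
2\int_0^tp(A)\,\dd N=p(A_t)\log Q_t+t\,\varpi(p)+o_\PP(T).
\end{equation}
By stationarity, $p(A_T)\log Q_T=O_\PP(1)$. If $p\ge0$, then $p(A_t)\log Q_t\le p(A_t)Q_t=o(T)$ uniformly in $t\le T$, by Proposition~\ref{prop:erg}(iii). So both limit statements follow once we identify $\varpi(p)$ with $\int p\,\dd\varpi_k$.

By \eqref{log} and \eqref{ell}, the martingale part of $\log Q+\ell_q(Q)$ has bracket density at most $2q$. The stationary process $p(A)(\log Q+\ell_q(Q))$ therefore has a drift of mean zero:
\[
\E\Bigl(p(A)\,qe^{-qQ}+p(A)(1-e^{-qQ})\frac DQ+(\log Q+\ell_q(Q))\,\mathcal Lp\Bigr)=0 .
\]
For $q\ge1$ we have $\ell_q(Q)\le1+|\log Q|$, and $\ell_q(Q)\to0$ as $q\to\infty$. By dominated convergence, $\E(p(A)qe^{-qQ})\to\varpi(p)$. The choices $p(x)=x^{2n}$ show that the measures in \eqref{varpi} have bounded moments of every order. Hence they converge weakly to a measure $\varpi_k$ with $\int p\,\dd\varpi_k=\varpi(p)$ for all $p\in\mathcal P$.

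The value of $\varpi_1$ follows from the exponential law of $U_\infty$, and that of $\varpi_2$ from \eqref{L2}. The lower bound in \eqref{small} gives $\varpi_3\ne0$. Given $(Z_0,B^1,B^2)$, the variable $\tX_2$ is Gaussian with variance at least $\Sigma=2e^{-4\theta}\int_0^1\xi_t\,\dd t$. This $\Sigma$ is positive and $\mathcal F_1$-measurable. For an open interval $I$, the upper bound in \eqref{small} gives
\[
\E(qe^{-qS_2};\,\tX_2\in I)\le\E\bigl(qe^{-qS_2}(1\wedge|I|\Sigma^{-1/2})\bigr)\le C\,\E(1\wedge|I|\Sigma^{-1/2}).
\]
The right side tends to $0$ with $|I|$, so $\varpi_3$ has no atoms.
\end{proof}

In case (B3), the information involves $1/\xi$ rather than $1/S$. The next lemma averages the ratio of the two. It uses the classical fact that $U/S$ is, to leading order, a time-changed Jacobi diffusion; see \cite{WY}.

\begin{lemma}\label{lem:avg}
In case {\rm(B3)}, for every polynomial $f$,
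\[
\sup_{t\le T}\frac1{T^2}\Bigl|\int_0^tf(\tX_s)\Bigl(\frac1{\xi_s}-\frac1{\bar s\,S_s}\Bigr)\dd s\Bigr|\xrightarrow{\PP}0 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exp} to $T^{-1}\int p(\tX)\,\dd N$ with $p(x)=\lambda(1+x^2)^{n/2}$. Its hypotheses hold by Lemma~\ref{lem:T}. Letting $\lambda\downarrow0$ in the resulting Laplace transform shows that
\begin{equation}\label{tight}
\int_0^T(1+\tX^2)^n\,\frac{\dd t}S=O_\PP(T^2)\qquad\text{for every }n.
\end{equation}
Let $\Theta=U/S$. For a polynomial $h$, It\^o's formula shows that $h(\Theta)$ has drift $\mathcal Gh(\Theta)/S+O(1)$ and bracket density $O(1/S)$, where
\[
\mathcal Gh(\vartheta)=\vartheta(1-\vartheta)h''(\vartheta)+(\nu_1-\vartheta)h'(\vartheta).
\]
Now apply It\^o's formula to $f(\tX)h(\Theta)$. By \eqref{tight}, the martingale term has bracket $O_\PP(T^2)$. By Proposition~\ref{prop:erg}, the boundary terms and the drift terms without a factor $1/S$ are $O_\PP(T)$. Thus
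\[
\sup_{t\le T}\Bigl|\int_0^tf(\tX)\,\mathcal Gh(\Theta)\,\frac{\dd s}S\Bigr|=O_\PP(T).
\]
We have $\mathcal G\vartheta^n=-n^2\vartheta^n+n(n-1+\nu_1)\vartheta^{n-1}$. Hence every polynomial $g$ can be written as $\bar g+\mathcal Gh$. Here $\bar g$ is the mean of $g$ under the beta law with parameters $(\nu_1,\nu_2)$, read as the unit mass at $1$ if $\nu_2=0$.

By \eqref{tight} and Weierstrass' theorem, it follows that $\int_0^tf(\tX)(g(\Theta)-\bar g)S^{-1}\dd s=o_\PP(T^2)$, uniformly in $t\le T$, for every continuous $g$ on $[0,1]$. Take $g(\vartheta)=(s_1\vartheta+s_2(1-\vartheta))^{-1}$. Since $\nu_1+\nu_2=1$, Euler's beta integral gives $\bar g=1/\bar s$.
\end{proof}

The last lemma is the main estimate. It shows that the information on $\nu_2$ comes from small values of $U$, down to the scale $1/r_T$.

\begin{lemma}\label{lem:key}
In case {\rm(B4)} or {\rm(B5)}, fix $\lambda>0$ and $\mu\in\R$. Put $\varepsilon=1/r_T$, $p_T(u)=\varepsilon\,p_{\lambda,\mu}(cu/\varepsilon)$ and
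\[
\Psi^T_t=\int_0^tp_T(U)\,\bigl(\dd N+cU\,\dd\langle N\rangle\bigr),\qquad N=N^{(2)} .
\]
Then $\Psi^T_T\to\Phi$ in probability and $\sup_{t\le T}\re\Psi^T_t\le\re\Phi+o_\PP(1)$, where
\[
\Phi=\frac K4(\lambda+\mu^2)\ \text{ in case {\rm(B4)}},\qquad
\Phi=K\int_0^\infty p_{\lambda,\mu}(x)\,x^{\nu_1-1}\,\dd x\ \text{ in case {\rm(B5)}}.
\]
\end{lemma}

\begin{proof}
Write $p=p_{\lambda,\mu}$ and $\Delta=\sqrt{x^2+2i\mu x+\lambda}$ for $x\ge0$. Then $\re\Delta\ge\sqrt{x^2+\lambda}$, $\mu\operatorname{Im}\Delta\ge0$ and $p=(\lambda+\mu^2)/(\Delta+x+i\mu)$. Hence
\begin{equation}\label{pbound}
\re p\ge0,\qquad |p(x)|\le\frac{\lambda+\mu^2}{\sqrt{x^2+\lambda+\mu^2}},\qquad p(x)\sim\frac{\lambda+\mu^2}{2x}\quad(x\to\infty).
\end{equation}
The derivatives $\Delta'=(x+i\mu)/\Delta$ and $\Delta''=(1-\Delta'^2)/\Delta$ are bounded, and so are $p'$ and $p''$.

For large $T$ we have $T\varepsilon^2\log T\le1$ and $\varepsilon\ge1/T$ in both cases. Set
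\[
\varsigma=\sqrt{\log T},\qquad q=T^4,\qquad f(u)=p_T(u)\,e^{-\varsigma u}.
\]
The following bounds hold; the last one uses the gamma law of $U$:
\begin{equation}\label{fbound}
|p_T(u)|\le C\Bigl(\varepsilon\wedge\frac{\varepsilon^2}u\Bigr),\qquad |f'|+|f''|\le CT,\qquad \E|f(U)|^2\le C\varepsilon^{2+\nu_1}.
\end{equation}
We call a process \emph{negligible} if its supremum in modulus over $[0,T]$ tends to $0$ in probability. This is the case if the expected total variation of its drift and its expected bracket both tend to $0$.

\textbf{Step 1: replacing $p_T$ by $f$.}
By \eqref{fbound}, $|p_T-f|(u)\le C\varsigma(\varepsilon^2\wedge\varepsilon u)$. Recall that $\E(U/V)<\infty$. The resulting error in $\Psi^T$ has a drift of expected variation at most $CT\varepsilon^2\varsigma\le C/\varsigma$. Its expected bracket is at most $CT\varepsilon^3\varsigma^2\le C\varepsilon$. So this error is negligible.

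\textbf{Step 2: inserting the factor $e^{-qV}$.}
By \eqref{L2},
\[
\E\Bigl(\frac{1-e^{-qV}}V\,\Big|\,\mathcal U\Bigr)=\int_0^q\E(e^{-rV}\mid\mathcal U)\,\dd r\le C\log T .
\]
Consider $\int f(U)(1-e^{-qV})(\dd N+cU\,\dd\langle N\rangle)$. Its expected bracket is at most $CT\varepsilon^{2+\nu_1}\log T\le C\varepsilon^{\nu_1}$. Its drift has expected variation at most
\[
CT\varepsilon^2\log T\;\E e^{-\varsigma U}\le C\,\E e^{-\varsigma U}\longrightarrow0 .
\]
So it is negligible.

\textbf{Step 3: integration by parts.}
Put $g_t=(q+b_{22})e^{-qV_t}$ and $I_t=\int_0^tf(U_s)g_s\,\dd s$. By \eqref{ell},
\[
2\int_0^tf(U)e^{-qV}\bigl(\dd N+cU\,\dd\langle N\rangle\bigr)=I_t-f(U_t)\ell_q(V_t)+f(U_0)\ell_q(V_0)+\int_0^t\ell_q(V)\,\dd f(U).
\]
By \eqref{L2}, $\E(e^{-rV}\mid\mathcal U)\le b_{22}/r$. Integrating in $r$ gives $\E(\ell_q(V)\mid\mathcal U)\le b_{22}/q$ and $\E(\ell_q(V)^2\mid\mathcal U)\le2b_{22}/q$. So the last integral has a drift of expected variation at most $CT^2/q$ and an expected bracket at most $CT^3/q$. It is negligible.

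Also, $f(U_t)\ell_q(V_t)\to0$ in probability for $t=0$ and for $t=T$. Since $\re f\ge0$, the term $-f(U_t)\ell_q(V_t)$ has non-positive real part at all times, and $\re I_t$ is non-decreasing. Both assertions will therefore follow from $I_T\to2\Phi$ in probability.

\textbf{Step 4: the mean of $I_T$.}
By \eqref{L2}, $\E(g_t\mid\mathcal U)=b_{22}H_t$. Use \eqref{L3} and the gamma density of $U$, and substitute $x=cu/\varepsilon$. This gives
\[
\E I_T=\frac{b_{22}}{\Gamma(\nu_1)}\Bigl(\frac{b_{11}}{cF(y)}\Bigr)^{\nu_1}\,T\varepsilon^{1+\nu_1}\int_0^\infty p(x)\,x^{\nu_1-1}e^{-\omega x}\,\dd x,\qquad \omega=\frac\varepsilon c\,\bigl(b_{11}+\varsigma+\chi(q)\bigr).
\]
Since $F(y)\to\Pi$, the constant in front of $T\varepsilon^{1+\nu_1}$ tends to $2K$. By \eqref{chi}, $\omega$ is of order $\varepsilon\log T$.

In case (B5), $T\varepsilon^{1+\nu_1}=1$, and dominated convergence gives $\E I_T\to2\Phi$. In case (B4), $T\varepsilon^2=1/\log T$. By \eqref{pbound}, the integral is then equivalent to
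\[
\tfrac12(\lambda+\mu^2)\log(1/\omega)\sim\tfrac14(\lambda+\mu^2)\log T .
\]
Again $\E I_T\to2\Phi$.

\textbf{Step 5: the fluctuations of $I_T$.}
Let $s<t$ and $\psi=\psi_{t-s}$. By \eqref{L1}, $\E(g_t\mid\mathcal F_s\vee\mathcal U)=\Xi e^{-\psi V_s}$, where $\Xi$ is $\mathcal U$-measurable and
\[
0\le\Xi\le(q+b_{22})\exp\Bigl(-\int_0^{t-s}\psi_r\,\dd r\Bigr)=b_{22}+\psi .
\]
Both $g_s$ and $e^{-\psi V_s}$ are decreasing functions of $V_s$, and $\E(g_s\mid\mathcal U)\le b_{22}$. Therefore
\[
0\le\Cov(g_s,g_t\mid\mathcal U)\le(b_{22}+\psi)\,b_{22}\,\E(1-e^{-\psi V_s}\mid\mathcal U)\le b_{22}\,\psi\,\bigl(1+b_{22}\E(V_s\mid\mathcal U)\bigr).
\]
Since $\int_0^\infty\psi_r\,\dd r\le C\log T$, \eqref{fbound} and the Cauchy--Schwarz inequality give
\[
\E\bigl|I_T-\E(I_T\mid\mathcal U)\bigr|^2\le CT\varepsilon\log T\;\E\bigl(|f(U)|(1+V)\bigr)\le C\varepsilon^{\nu_1/2}.
\]

It remains to treat $\E(I_T\mid\mathcal U)=b_{22}\int_0^Tf(U_t)H_t\,\dd t$. Let $h=(\log T)/b_{22}$, and let $H'_t$ be defined like $H_t$ with the integral restricted to $[0,h]$. Then $\E|H_t-H'_t|\le C\int_h^\infty\psi_r\,\dd r\le C/T$. Replacing $H$ by $H'$ thus changes $\E(I_T\mid\mathcal U)$ by at most $C\varepsilon$ in $L^1$.

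The variable $f(U_t)H'_t$ depends only on the path of $U$ on $[t-h,t]$. By the Markov property and Theorem~\ref{thm:cir}(c), its covariance at lag $r$ is at most $e^{-b_{11}(r-h)_+}\E|f(U)|^2$ in modulus. Hence $\int_0^Tf(U_t)H'_t\,\dd t$ has variance at most $CT(1+h)\varepsilon^{2+\nu_1}\le C\varepsilon^{\nu_1}$. We conclude that $I_T-\E I_T\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertion on exact coordinates is Theorem~\ref{thm:mle}(ii). For the other coordinates, we prove the joint convergence, over the three blocks, of
\begin{equation}\label{vector}
\bigl(r_T^{-1}M_{\fa,T},\ r_T^{-2}J_{\fa\fa,T},\ T^{-1/2}M_{\sw,T}\bigr).
\end{equation}
The contribution of a fixed interval $[0,t_0]$ to \eqref{vector} tends to $0$ almost surely. The law of the remainder is within $\|\mathrm{Law}(Z_{t_0})-P_\infty\|_{\rm TV}$ of its stationary counterpart. By Proposition~\ref{prop:erg}(i), we may assume that $Z$ is stationary.

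\textbf{Step 1: one borderline block.}
For a continuous complex local martingale $L$, write $\mathcal X(L)=L-\frac12\langle L\rangle$, where the bracket is bilinear. Fix a real vector $\mu$ and a positive definite matrix $\Lambda$ of the dimension of $\eta_\fa$. In dimension one we write $\Lambda=\lambda$. We construct $L=L^T$ such that, uniformly in $t\le T$,
\begin{equation}\label{decomp}
\mathcal X_t(L)=\Psi_t+i\mu^\top\frac{M_{\fa,t}}{r_T}-\frac{\tr(\Lambda J_{\fa\fa,t})}{2r_T^2}+o_\PP(1).
\end{equation}
Here $\Psi_T$ will converge in probability to a constant $\Phi$, and $\sup_{t\le T}\re\Psi_t\le\re\Phi+o_\PP(1)$. Lemma~\ref{lem:exp} then shows that the Fourier--Laplace transform of $(r_T^{-1}M_{\fa,T},r_T^{-2}J_{\fa\fa,T})$ tends to $e^{-\Phi}$. We denote by $(\mathcal M,\mathcal J)$ a pair with this transform.

\emph{Cases {\rm(B1)} and {\rm(B2)}.} Here $M_\fa=\int\phi_\partial\,\dd N$. By \eqref{flux}, $M_{\fa,T}/T$ converges in probability to $b_{11}/2$ in case (B1), and to $\frac12b_{22}\,\e(\nu_1/b_{11})$ in case (B2). So it suffices to take $\mu=0$. Choose
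\[
L=\Psi=\frac1T\int\sqrt{\phi_\partial^\top\Lambda\phi_\partial}\;\dd N .
\]
Then \eqref{decomp} holds exactly, and Lemma~\ref{lem:T} applies. In case (B1), $\Phi=b_{11}\sqrt\lambda/2$, so $\mathcal J$ has the law of $b_{11}^2/(4G^2)$. In case (B2), \eqref{Jvarpi} shows that $\mathcal J$ has the law of $\mathcal J(\varpi_2)$.

\emph{Case {\rm(B3)}.} Put $P(x)=\e(x)^\top(\Lambda+\mu\mu^\top)\e(x)/\bar s$ and
\[
\Psi=\frac1T\int\sqrt{P(\tX)}\,\dd N,\qquad L=\Psi+\frac iT\,\mu^\top M_\fa .
\]
The two terms are orthogonal, since $N$ is driven by $(B^1,B^2)$ and $M_\fa$ by $B^3$. By Lemma~\ref{lem:avg},
\[
\langle\Psi\rangle_t=T^{-2}\tr\bigl((\Lambda+\mu\mu^\top)J_{\fa\fa,t}\bigr)+o_\PP(1),
\]
uniformly in $t\le T$. This gives \eqref{decomp}, with $\Phi=\frac12\int\sqrt P\,\dd\varpi_3$. By \eqref{Jvarpi}, we may take $\mathcal J=\mathcal J(\varpi_3)/\bar s$ and $\mathcal M=\mathcal J^{1/2}\mathbf G$.

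\emph{Cases {\rm(B4)} and {\rm(B5)}.} Here $M_\fa=N$ and $J_{\fa\fa}=\langle N\rangle$. Choose
\[
L=\int\bigl(i\mu\varepsilon+p_T(U)\bigr)\,\dd N .
\]
The function $p=p_{\lambda,\mu}$ solves $x\,p(x)+\frac12(i\mu+p(x))^2=\frac\lambda2$. Hence \eqref{decomp} holds exactly, with the process $\Psi^T$ of Lemma~\ref{lem:key}. In case (B4), we get $\mathcal J=K/2$ and $\mathcal M\sim\mathcal N(0,K/2)$. In case (B5), we get \eqref{B5}. For $\mu=0$, scaling shows that $\Phi$ is a positive multiple of $\lambda^{(1+\nu_1)/2}$, so $\mathcal J$ is positive stable.

\textbf{Step 2: joint transforms.}
Let $L^\fa$ be the sum of the martingales $L$ over the borderline blocks. For real vectors $h_k$, let $L^\sw=T^{-1/2}\sum_kh_k^\top M^{(k)}_\sw$. By Proposition~\ref{prop:info} and the ergodic theorem,
\[
\langle L^\sw\rangle_T\longrightarrow\sum_kh_k^\top\mathcal I^{(k)}h_k .
\]
The covariation $\langle L^\fa,L^\sw\rangle$ has expected total variation $O(\sqrt T/r_T)$ for each borderline block, and this tends to $0$. Indeed, in (B1) and (B2), the covariation of $N^{(k)}$ with $M^{(k)}_\sw$ has bounded density. In (B3), the covariations of $N^{(3)}$ with $M^{(1)}_\sw$ and $M^{(2)}_\sw$ have densities $-U/(2S)$ and $-V/(2S)$. The remaining non-zero terms are controlled by Proposition~\ref{prop:info}, together with $|p_T|\le C\varepsilon$ in (B4) and (B5).

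Assume first that $(\nu_1,\nu_2)\ne(1,0)$. Then (B3) excludes the other borderline cases, while the martingales $L$ of blocks 1 and 2 are orthogonal. So $\mathcal X(L^\fa)$ is the sum of the processes \eqref{decomp}. Moreover,
\[
\mathcal X(L^\fa+iL^\sw)=\mathcal X(L^\fa)+iL^\sw+\tfrac12\langle L^\sw\rangle-i\langle L^\fa,L^\sw\rangle .
\]
By Lemma~\ref{lem:exp}, the joint transform of \eqref{vector} converges to the product of the factors $e^{-\Phi}$ and $\exp(-\frac12h_k^\top\mathcal I^{(k)}h_k)$.

If $(\nu_1,\nu_2)=(1,0)$, then (B1) and (B3) both occur, and $\langle N^{(1)},N^{(3)}\rangle=\langle N^{(3)}\rangle$. In the martingale for (B3), replace $\sqrt P$ by $p=\sqrt{\lambda+P}-\sqrt\lambda\ge0$, where $\lambda$ is the variable used for (B1). Since $p^2+2\sqrt\lambda\,p=P$, the same argument applies. The slow limits remain independent of the fast ones, and
\begin{equation}\label{corner}
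\E\exp\Bigl(-\frac\lambda2\mathcal J^{(1)}+i\mu^\top\mathcal M^{(3)}-\frac12\tr\Lambda\mathcal J^{(3)}\Bigr)
=\exp\Bigl(-\frac{b_{11}}2\sqrt\lambda-\frac12\int\bigl(\sqrt{\lambda+P}-\sqrt\lambda\bigr)\,\dd\varpi_3\Bigr).
\end{equation}
The two fast limits are then $b_{11}/(2\mathcal J^{(1)})$ and $(\mathcal J^{(3)})^{-1}\mathcal M^{(3)}$.

\textbf{Step 3: conclusion.}
Each limiting transform tends to $1$ as its arguments tend to $0$; in case (B5) this follows from \eqref{pbound}. Setting the Fourier variables to zero shows that $r_T^{-2}J_{\fa\fa,T}$ is tight. The convergence of the transforms therefore extends to $\Lambda=0$, and L\'evy's continuity theorem makes the martingale terms tight. The transforms identify the limit, so \eqref{vector} converges in distribution. In particular, the right sides of \eqref{B5} and \eqref{corner} are transforms of probability laws.

By Proposition~\ref{prop:info}, $J_{\sw\sw,T}/T\to\mathcal I^{(k)}$ and $J_{\fa\sw,T}=O_\PP(T)=o_\PP(r_T\sqrt T)$. The normalized information matrix therefore converges to $\operatorname{diag}(\mathcal J,\mathcal I^{(k)})$, which is almost surely invertible. Theorem~\ref{thm:mle} and the continuous mapping theorem give the limits $\mathcal J^{-1}\mathcal M$ and $\mathcal N(0,(\mathcal I^{(k)})^{-1})$ in the statement.
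\end{proof}

\subsection{Optimality of the rates}

The bounds obtained above also give a lower bound, by Le Cam's two-point argument. Let $\PP_\eta$ denote the law of the observed path, for a fixed initial law.

\begin{proposition}\label{prop:opt}
Assume \eqref{H}. Let $\eta_j$ be a coordinate that is not exact, and let $r_T$ be its rate, with $r_T=\sqrt T$ for a slow coordinate. Let $\eta^T$ be obtained from $\eta$ by adding $1/r_T$ to $\eta_j$. Then no estimator of this coordinate has error $o_\PP(1/r_T)$ under both $\PP_\eta$ and $\PP_{\eta^T}$. The same holds for the corresponding coordinate of $\tau$.
\end{proposition}

\begin{proof}
For large $T$, the parameter $\eta^T$ satisfies \eqref{H}. The entry $J_{jj,T}$ is finite $\PP_\eta$-almost surely. Apply Girsanov's theorem up to the time at which $J_{jj}$ reaches $n$, use uniqueness in law, and let $n\to\infty$. For every event $E$ observed on $[0,T]$, this gives
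\[
\PP_{\eta^T}(E)\ge\E_\eta\Bigl(\mathbf 1_E\exp\Bigl(\frac{M_{j,T}}{r_T}-\frac{J_{jj,T}}{2r_T^2}\Bigr)\Bigr).
\]
The exponent is tight under $\PP_\eta$, by the proof of Theorem~\ref{thm:main}. Hence $\PP_\eta(E_T)\to1$ implies $\liminf\PP_{\eta^T}(E_T)>0$. Take for $E_T$ the event that the estimator is within $1/(2r_T)$ of $\eta_j$. On this event its error under $\eta^T$ is at least $1/(2r_T)$.

The corresponding coordinate of $\tau$ moves by a non-zero multiple of $1/r_T$, so the same argument applies to it.
\end{proof}

\section{Conclusion}

The Feller conditions are not needed for drift estimation in the subcritical double Heston model. The estimator \eqref{est} is strongly consistent whenever a consistent estimator can exist, and each of its coordinates has the optimal rate. Failure of the Feller conditions never makes a rate worse than $\sqrt T$. On the boundary $\nu_2=1$, with $b_{21}<0$, the rate for $a_2$ is governed by the Feller ratio of the other factor.

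The exact recovery and the fast rates rely on observing the path continuously near the boundary. We make no claim about discrete observations or about the non-ergodic regimes.

\appendix
\section{Appendix}

The following facts are classical. For (a), (b) and (d), see \cite[Chapter XI]{RY} and \cite[Section 5.4]{IM}; part (d) is the occupation-time formula for the local time at $0$. For (c), see \cite[Section 2.7]{BGL}. Part (e) is \cite[Theorem VI.1.1]{IW}.

\begin{theorem}\label{thm:cir}
Let $Q$ be a $\mathrm{CIR}(\nu,g)$ process, with $\nu\ge0$ and $g\in\R$.
\begin{enumerate}
\item[(a)] If $\nu\ge1$ and $Q_0>0$, then $Q$ never vanishes. If $\nu<1$, it reaches $0$ before any given positive time with positive probability. If $\nu=0$ and $g\ge0$, it is absorbed at $0$ almost surely. If $\nu>0$, its transition laws have densities.
\item[(b)] With $h=\int_0^1e^{-gs}\,\dd s$, we have $\E_xe^{-qQ_1}=(1+hq)^{-\nu}\exp(-xe^{-g}q/(1+hq))$.
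\item[(c)] If $\nu,g>0$, the invariant law has density $g^\nu x^{\nu-1}e^{-gx}/\Gamma(\nu)$, and the stationary process is reversible. On centered square-integrable functions, the semigroup has norm $e^{-gt}$.
\item[(d)] Let $0<\nu<1$, $g=0$ and $Q_0=0$. Almost surely, the zeros of $Q$ accumulate at time $0$, and $\delta^{-\nu}\mathrm{Leb}\{t\in I:Q_t\le\delta\}$ has a positive limit as $\delta\downarrow0$ for every bounded interval $I$ that is open in $\R_+$ and contains a zero.
\item[(e)] Let $R\ge0$ satisfy $\dd R=d_t\,\dd t+\sqrt{2R}\,\dd\beta$, with the same Brownian motion as $Q$. If $R_0\le Q_0$ and $d_t\le\nu-gR_t$ up to a stopping time, then $R\le Q$ up to that time. The same holds with all inequalities reversed.
\end{enumerate}
\end{theorem}

The next inequality comes from the method of mixtures; see \cite{PKL}.

\begin{theorem}\label{thm:self}
Let $M$ be a continuous local martingale in $\R^d$ with $M_0=0$, and let $J_t\ge\langle M\rangle_t$ be symmetric matrices. For every $x>0$, with probability at least $1-e^{-x}$,
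\[
M_t^\top(I+J_t)^{-1}M_t\le2x+\log\det(I+J_t)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Integrate $\exp(h^\top M_t-\frac12h^\top\langle M\rangle_th)$ in $h$ against the standard Gaussian law. The result is a continuous non-negative supermartingale started at $1$. It dominates $\det(I+J_t)^{-1/2}\exp(\frac12M_t^\top(I+J_t)^{-1}M_t)$. The maximal inequality concludes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
For each $T$, let $L^T$ be a continuous complex local martingale started at $0$, and put $\mathcal X^T=L^T-\frac12\langle L^T\rangle$. Suppose that $\PP(\sup_{t\le T}\re\mathcal X^T_t\ge C_0)\to0$ for some constant $C_0>0$. Suppose also that $\mathcal X^T_T=\Phi+E_T+o_\PP(1)$, where $\Phi\in\mathbb C$ and $\re E_T\le0$. Then $\E e^{E_T}\to e^{-\Phi}$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first time at which $\re\mathcal X^T=C_0$. The local martingale $\exp(\mathcal X^T_{\cdot\wedge\sigma})$ is bounded, so $\E\exp(\mathcal X^T_{T\wedge\sigma})=1$. The difference $\exp(\mathcal X^T_{T\wedge\sigma})-e^{\Phi+E_T}$ is bounded uniformly in $T$ and tends to $0$ in probability. Hence its expectation tends to $0$.
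\end{proof}

\end{document}
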